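# Tight and Nearly Tight Bounds for Computing Least-Constrained Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

A plan can be made less constrained by deordering it, which only removes ordering constraints, or by reordering it, which may change them freely. Bäckström (1998) proved that minimising the number of ordered pairs is NP-hard in both cases and gave a logarithmic lower bound on the approximation ratio. This article determines how far these results can be strengthened for propositional STRIPS plans with $n$ actions and polynomially many atoms. Minimum deordering can be approximated within $O(n\log n)$ in polynomial time, and is NP-hard to approximate within some constant multiple of $n\log n/\log\log n$. Minimum reordering is NP-hard to approximate within $n^{2-\varepsilon}$. Under the Exponential Time Hypothesis (ETH) its threshold is exactly of order $n^2/\log n$: every constant multiple of this ratio is attainable in polynomial time, and no asymptotically smaller ratio is. Finally, under ETH, solving either problem exactly takes time $2^{\Omega(n^2)}$, so trying all partial orders is optimal up to the constant in the exponent.

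## 1. Introduction

A planner that returns a sequence of actions usually orders many actions that need not be ordered. Removing such commitments leaves more freedom to a scheduler or to the executing agent. Bäckström (1998) formalised this task as two optimisation problems. Both take a valid plan and ask for a valid partial order on the same actions with as few ordered pairs as possible. In MINIMUM-CONSTRAINED DEORDERING (MMCD) the new order must be contained in the old one, while in MINIMUM-CONSTRAINED REORDERING (MMCR) it is arbitrary. These criteria underlie the MaxSAT methods for plan relaxation (Muise, Beck, & McIlraith, 2016).

Bäckström used one reduction from set cover to show that both problems are NP-hard. Under a stronger assumption than P $\ne$ NP, the same reduction excludes ratios that are constant, or even sublogarithmic in the number of atoms. Recent work still quotes this analysis (Noor & Siddiqui, 2026). It leaves a wide gap, since the obvious upper bound on the ratio is quadratic in the number $n$ of actions. It does not say whether reordering is harder to approximate than deordering. Nor does it say whether an exact algorithm needs time like $2^n$, like $n!$, or more.

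This article answers these questions for propositional STRIPS, in the Ground TWEAK form used by Bäckström. The upper bounds are stated here for plans with polynomially many atoms.

1. **Deordering.** MMCD can be approximated within $O(n\log n)$ in polynomial time. Unless P = NP, this is optimal up to a factor $O(\log\log n)$.
2. **Reordering.** MMCR is NP-hard to approximate within $n^{2-\varepsilon}$. Every constant multiple of $n^2/\log n$ is attainable in polynomial time, and under ETH no ratio $o(n^2/\log n)$ is. More generally, under ETH the ratio $n^2/k$ takes time $2^{\Theta(k)}$, for regularly growing $k$ between $\omega(\log n)$ and $o(n/\log n)$.
3. **Exact solution.** Under ETH, both problems take time $2^{\Theta(n^2)}$. In particular, optimally deordering one action sequence is much more expensive than inspecting all $n!$ sequences.

The lower bounds hold already for totally ordered input plans with positive preconditions and no redundant actions. They do use negative postconditions.

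Section 2 gives an example, and Section 3 supplies the definitions and a tool for constructing plans. Sections 4, 5 and 6 prove the three results in turn, with one lemma deferred to Appendix A. Section 7 treats restricted cases, Section 8 reviews related work, and Sections 9 and 10 discuss and summarise the results.

## 2. Example

A workshop has $L$ parts, all dry and dusty. The goal is to have them baked and dry. A plan contains the $2L+2$ actions in Table 1.

| Action | Precondition | Effect |
|---|---|---|
| Wash | none | all parts are clean, and none is dry |
| Bake | all parts are clean | all parts are baked and dry |
| Brush$_j$, $1\le j\le L$ | none | part $j$ is clean |
| Blow$_j$, $1\le j\le L$ | none | part $j$ is dry |

Table 1: Actions of the workshop plan

The single constraint Wash $\prec$ Bake makes this plan valid, since the other actions are harmless wherever they are executed. Now suppose that some other part of a larger plan forces Bake $\prec$ Wash. Then validity requires
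$$\text{Brush}_i\prec\text{Bake}\prec\text{Wash}\prec\text{Blow}_j\qquad\text{for all } i,j,$$
which amounts to $L^2+4L+1$ ordered pairs. One decision has changed the size of the order from constant to quadratic.

The example also shows that actions play two roles. Wash and Bake must take part in every valid order, since one destroys a needed condition and the other needs one. The remaining actions are only helpers, and can stay unordered until they are called upon. The approximation algorithms below try to call upon few helpers, and the corresponding lower bounds make it hard to avoid calling upon many.

## 3. Planning Formalisms

The algorithms are stated for all Ground TWEAK plans. The lower bounds use a subclass in which the valid orders can be prescribed directly.

### 3.1 Ground TWEAK Plans

Each action $a$ has a precondition $pre(a)$ and a postcondition $post(a)$. A planning problem instance (PPI) specifies an initial state $I$ and a goal $G$. All four are consistent sets of literals. An action is applicable in a state that contains its precondition. Applying it adds the literals of its postcondition and removes their negations. A sequence is *valid* if its actions can be applied in turn from $I$ and the final state contains $G$. An action *produces* the literals of its postcondition.

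An *order* is a strict, transitively closed partial order, and its *size* $|{\prec}|$ is its number of pairs. A *plan* $P=\langle A,\prec\rangle$ is a set of actions with an order. The plan, and its order, are valid if every topological sorting is valid. A plan with a total order is a *t.o. plan*. Throughout, $n=|A|$ and $m\ge1$ is the number of atoms. A class of instances has *polynomially many atoms* if $m=n^{O(1)}$.

**Definition 3.1** *Let $P=\langle A,\prec\rangle$ be valid for a given PPI. A* reordering *of $P$ is any valid order on $A$, and a* deordering *is a valid order contained in $\prec$. Their minimum sizes are denoted $R(P)$ and $D(P)$, respectively. Given the PPI and $P$, the problem MMCR asks for a reordering of size $R(P)$, and MMCD for a deordering of size $D(P)$.*

Clearly $R(P)\le D(P)$. An algorithm *approximates within* $\rho$ if it always returns a solution of at most $\rho$ times the minimum size.

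Two symbols $\bot$ and $\top$ will stand for the start and the end of the plan, with $\bot\prec a\prec\top$ for every action $a$ and every order. They are not actions, and pairs involving them are not counted. Section 7 considers the effect of counting them.

**Definition 3.2** *A* conflict *is a triple $\langle t,l,c\rangle$, where $l$ is a literal, such that*

1. *either $c\in A$ and $l\in pre(c)$, or $c=\top$ and $l\in G$; and*
2. *either $t\in A-\{c\}$ and $\neg l\in post(t)$, or $t=\bot$ and $l\notin I$.*

*An order $\prec$* resolves *the conflict if $c\prec t$, or if $t\prec w\prec c$ for some producer $w$ of $l$.*

The conflicts do not depend on the order, and there are at most $m(n+1)^2$ of them. The next lemma is the ground case of the modal truth criterion (Chapman, 1987; Bäckström, 1998, Theorem 7.3). A proof is included since the exact formulation matters.

**Lemma 3.3** *An order is valid iff it resolves every conflict.*

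**Proof:** Suppose all conflicts are resolved. Fix a topological sorting and a literal $l$ needed by $c$. Let $t$ be the last element before $c$, possibly $\bot$, such that $\langle t,l,c\rangle$ is a conflict. If there is none, then $l$ holds initially and is not removed before $c$. Otherwise a producer of $l$ lies between $t$ and $c$, and $l$ is not removed again before $c$.

Conversely, suppose $\langle t,l,c\rangle$ is unresolved. List first the actions that precede $t$ or $c$, except for $t$, $c$ and the successors of $t$. Continue with $t$, the actions strictly between $t$ and $c$, then $c$, and finally all remaining actions. Sort each group topologically and omit $\bot$ and $\top$. Since $c\not\prec t$, every prefix is closed under predecessors, so this is a topological sorting. In it, $l$ does not hold after $t$ and is not produced between $t$ and $c$. □

### 3.2 Requirement Plans

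**Definition 3.4** *A* requirement *over a set $A$ is a triple $\langle t,W,c\rangle$ with $t\in A\cup\{\bot\}$, $c\in A\cup\{\top\}$, $t\neq c$ and $W\subseteq A-\{t,c\}$. An order* meets *it if $t\prec w\prec c$ for some $w\in W$.*

Thus $\langle\bot,W,c\rangle$ says that a member of $W$ precedes $c$, and $\langle t,W,\top\rangle$ says that a member of $W$ follows $t$.

**Lemma 3.5** *Given a set of requirements over $A$, one can in polynomial time define a PPI and pre- and postconditions for $A$, using at most two atoms per requirement, so that an order is valid iff it meets all the requirements.*

**Proof:** Let $I=\emptyset$. For each requirement $\langle t,W,c\rangle$ take a new atom $p$. Let the members of $W$ produce $p$, and let $t$ produce $\neg p$ if $t\in A$. Put $p$ in $pre(c)$, or in $G$ if $c=\top$. If both $t$ and $c$ are actions, also put a new atom $p'$ in $post(t)$ and $pre(c)$.

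An order meeting the requirement resolves all conflicts on $p$ and $p'$. Conversely, suppose these conflicts are resolved. Then $c\not\prec t$, because either $t=\bot$, or $c=\top$, or the conflict $\langle\bot,p',c\rangle$ forces $t\prec c$. Hence $\langle t,p,c\rangle$ is resolved by a member of $W$. □

A valid plan over such actions will be called a *requirement plan*.

All reductions start from 3SAT. The *size* $s$ of a formula is its number of variables plus its number of clauses. It is assumed that there is at least one clause, and that each clause has one to three literals, over distinct variables. By the sparsification lemma, ETH is equivalent to the statement that 3SAT cannot be solved in time $O(2^{\delta s})$ for some $\delta>0$ (Impagliazzo, Paturi, & Zane, 2001).

## 4. Approximating Minimum Deorderings

### 4.1 An Upper Bound

Algorithm CD (Figure 1) selects a core of actions, keeps the given order on the core and leaves all other actions unordered. A *hitting set* for a family $\mathcal F$ is a set that intersects each member of $\mathcal F$. For nonempty $\mathcal F$, the greedy algorithm finds one within a factor $1+\ln|\mathcal F|$ of the minimum (Johnson, 1974). Define
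$$\lambda=2+\ln\big(m(n+1)^2\big).$$

```
1  procedure CD
2     Input: A PPI and a valid plan ⟨A, ≺⟩
3     Output: A deordering of the plan
4  K ← all conflicts ⟨t,l,c⟩ with ⟨t,c⟩ ≠ ⟨⊥,⊤⟩
5  C ← all actions occurring as t or c in K
6  F ← ∅
7  for each ⟨t,l,c⟩ ∈ K such that not c ≺ t do
8     add the set {w | w produces l and t ≺ w ≺ c} to F
9  H ← a greedy hitting set for F
10 S ← C ∪ H
11 return ≺ ∩ (S × S)
```

Figure 1: The core-deordering algorithm CD

**Theorem 4.1** *CD runs in polynomial time and approximates MMCD within $n\lambda$. This is $O(n\log n)$ for polynomially many atoms.*

**Proof:** The members of $\mathcal F$ are nonempty by Lemma 3.3, so $H$ exists. The time bound is clear.

Whether a conflict $\langle\bot,l,\top\rangle$ is resolved does not depend on the order. A conflict in $K$ with $c\prec t$ stays resolved because $c,t\in S$. Every other conflict in $K$ is resolved in the output by a member of $H$. Hence the output is a deordering.

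Let $\prec^*$ be a minimum deordering, and let $S^*$ be the set of actions that occur in its pairs, so $|S^*|\le2D(P)$. Consider a conflict $\langle t,l,c\rangle\in K$. If $c\prec^*t$, then $c,t\in S^*$. Otherwise $t\prec^*w\prec^*c$ for a producer $w$ of $l$. At least one of $t$ and $c$ is an action, so every action among $t,w,c$ belongs to $S^*$. It follows that $C\subseteq S^*$.

Since ${\prec^*}\subseteq{\prec}$, the second case applies to every conflict selected in line 7, and $w$ belongs to the set added in line 8. Thus $S^*$ is a hitting set for $\mathcal F$, and $|H|\le(\lambda-1)|S^*|$. Therefore $|S|\le2\lambda D(P)$, and the output has at most $n|S|/2\le n\lambda D(P)$ pairs. □

### 4.2 A Lower Bound

CD loses a factor $n$ by keeping all pairs in the core, and a factor $\log n$ in choosing the core. Nearly all of the product is unavoidable. To combine the two losses, one needs hitting-set instances whose negative cases require a constant fraction of all elements.

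**Definition 4.2** *Let $1\le g(s)\le s$. A* hitting gap of strength $g$ *is a polynomial-time map from formulae $\varphi$ to pairs $\langle V,\mathcal E\rangle$, where $V\ne\emptyset$ and $\mathcal E$ is a family of nonempty subsets of $V$. For some constant $\beta>0$ and all $\varphi$ of sufficiently large size $s$, it must satisfy:*

1. *if $\varphi$ is satisfiable, then $\mathcal E$ has a hitting set of size at most $|V|/g(s)$;*
2. *otherwise, every hitting set has size at least $\beta|V|$.*

**Lemma 4.3** *There is a hitting gap of strength $\Omega(\log s/\log\log s)$.*

This lemma is derived from a known PCP theorem in Appendix A.

**Lemma 4.4** *Suppose there is a hitting gap of strength $g$. Then there are a constant $\eta>0$ and a polynomial-time map from formulae $\varphi$ of sufficiently large size $s$ to t.o. requirement plans $P$ with $n\ge s$ actions, such that*

1. *if $\varphi$ is satisfiable, then $D(P)\le5n/g(s)$;*
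2. *otherwise, $R(P)\ge\eta n^2$.*

**Proof:** The following form of the PCP theorem is used (Feige, 1998, Section 2.1). For some constant $\gamma>0$, one can transform $\varphi$ in polynomial time into a formula $\psi$ in which each clause has three distinct variables and each variable occurs in five clauses. If $\varphi$ is satisfiable, so is $\psi$. Otherwise every assignment falsifies at least a fraction $\gamma$ of the clauses of $\psi$. Let $\psi$ have $J$ variables, and hence $5J/3$ clauses.

Also compute $\langle V,\mathcal E\rangle$ from $\varphi$. Taking disjoint copies preserves both conditions of Definition 4.2, so assume $|V|\ge sJ$. Writing $g=g(s)$, this gives $J\le|V|/g$.

The plan consists of a central action $z$, a left half and a right half. For each variable $v$ of $\psi$, the left half has three actions $a_v,x_v,x_{\neg v}$ and a copy $V_v$ of $V$, whose elements are also actions. For $E\subseteq V$, let $E_v$ be its copy in $V_v$. For a clause $K$, let $X_K=\{x_l\mid l\in K\}$. The right half has primed copies of all these actions. The requirements, for all variables $v$, sets $E\in\mathcal E$ and clauses $K$, are listed in Table 2.

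| | Left half | Right half |
|---|---|---|
| (D1) | $\langle\bot,E_v,a_v\rangle$ | $\langle a'_v,E'_v,\top\rangle$ |
| (D2) | $\langle a_v,\{x_v,x_{\neg v}\},\top\rangle$ | $\langle\bot,\{x'_v,x'_{\neg v}\},a'_v\rangle$ |
| (D3) | $\langle\bot,X_K,z\rangle$ | $\langle z,X'_K,\top\rangle$ |

Table 2: Requirements in the proof of Lemma 4.4

The plan $P$ lists all sets $V_v$, then all $a_v$, all $x_l$, the action $z$, all $x'_l$, all $a'_v$, and all sets $V'_v$. This sequence meets every requirement. It has $n=2J(|V|+3)+1$ actions, so
$$2J|V|\le n\le9J|V|.$$

*Satisfiable case.* Fix a model of $\psi$ and a hitting set $H$ with $|H|\le|V|/g$. Let $f(v)$ be the false literal over $v$. Take the transitive closure of the following constraints, where a set stands for each of its members:
$$H_v\prec a_v\prec x_{f(v)}\quad\text{and}\quad x'_{f(v)}\prec a'_v\prec H'_v\quad\text{for all } v,$$
$$x_l\prec z\prec x'_l\quad\text{for all true literals } l.$$
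This order is contained in that of $P$ and meets every requirement. The $2J$ groups in the first line are disjoint from each other and from the actions in the second line. Hence its size is
$$2J(2|H|+1)+2J+J^2\le9J|V|/g\le5n/g.$$

*Unsatisfiable case.* Let $\prec$ be any valid order. Call $v$ *doubled* if both $x_v\prec z$ and $x_{\neg v}\prec z$. Assign true to $v$ iff $x_v\prec z$. By (D3), this assignment satisfies every clause without a doubled variable. It falsifies at least $5\gamma J/3$ clauses, and each variable occurs in five, so at least $\gamma J/3$ variables are doubled.

If $v$ is doubled, then (D2) gives $a_v\prec z$. By (D1), the predecessors of $a_v$ in $V_v$ form a copy of a hitting set, so there are at least $\beta|V|$ of them. Thus $z$ has at least $\beta\gamma J|V|/3\ge\beta\gamma n/27$ predecessors. The mirror-image argument gives the same bound on its successors. Every predecessor precedes every successor, so $|{\prec}|\ge(\beta\gamma/27)^2n^2$. □

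**Theorem 4.5** *For some constant $\kappa>0$, it is NP-hard to approximate MMCD within $\kappa\,n\log n/\log\log n$, even for t.o. plans with polynomially many atoms.*

**Proof:** Combine Lemmas 4.3 and 4.4. Since $D(P)\ge R(P)$, any ratio below $\eta\,n\,g(s)/5$ distinguishes the two cases. The construction is polynomial and $n\ge s$, so $\log n=\Theta(\log s)$ and $m=n^{O(1)}$. □

## 5. Approximating Minimum Reorderings

### 5.1 An Upper Bound

An optimal reordering is a deordering of each of its topological sortings. It is therefore enough to find one such sorting and apply CD. When the optimum is small, a short list of candidates suffices.

**Lemma 5.1** *Given $A$ and an integer $k\ge1$, one can compute in time $2^{O(k)}n^{O(1)}$ a list of total orders on $A$ that includes a topological sorting of every order of size at most $k$.*

**Proof:** In this time one can construct a family of maps $h:A\to\{1,\dots,2k\}$ such that every set of at most $2k$ actions is mapped injectively by some member (Naor, Schulman, & Srinivasan, 1995). If $2k\ge n$, a single injection will do. For each such $h$ and each $d:\{1,\dots,2k\}\to\{0,1,\dots\}$ with $\sum_i d(i)\le k$, list the actions by nondecreasing $d(h(a))$, breaking ties arbitrarily. There are $\binom{3k}{k}\le8^k$ choices of $d$.

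Let $|{\prec}|\le k$. At most $2k$ actions occur in its pairs, so some $h$ is injective on them. For these actions, let $d(h(a))$ be the number of actions preceding $a$, and let $d$ be zero elsewhere. Then $\sum_i d(i)=|{\prec}|\le k$. By transitivity, $a\prec b$ implies $d(h(a))<d(h(b))$. Hence the list made from $h$ and $d$ is a topological sorting of $\prec$. □

```
1  procedure CR
2     Input: A PPI, a valid plan ⟨A, ≺⟩ and an integer k ≥ 1
3     Output: A reordering of the plan
4  for each total order < in the list of Lemma 5.1 do
5     if < is valid then run CD on ⟨A, <⟩
6  return a smallest order among ≺ and the results of line 5
```

Figure 2: The core-reordering algorithm CR

**Theorem 5.2** *CR runs in time $2^{O(k)}(n+m)^{O(1)}$ and approximates MMCR within $\max\{n^2/(2k),\,n\lambda\}$.*

**Proof:** The time bound follows from Lemma 5.1. If $R(P)>k$, then the input order is already within $n^2/(2k)$ of the optimum. Otherwise the list includes a topological sorting of an optimal reordering. This sorting is valid and has a deordering of size $R(P)$, so Theorem 4.1 applies. □

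**Corollary 5.3** *For every constant $\kappa>0$, MMCR with polynomially many atoms can be approximated in polynomial time within $\kappa n^2/\log n$, for all sufficiently large $n$.*

**Proof:** Take $k=\lceil(\log n)/\kappa\rceil$. □

### 5.2 A Lower Bound

The next construction lets a formula decide whether Wash may precede Bake in the example of Section 2. These two actions are here called $u$ and $e$. To match Theorem 5.2, a model of the formula must be expressible with only linearly many pairs, transitive ones included.

**Lemma 5.4** *Given a formula $\varphi$ of size $s$ and an integer $n\ge12s$, one can construct in time $n^{O(1)}$ a t.o. requirement plan $P$ with $n$ actions and $O(n)$ atoms such that*

1. *if $\varphi$ is satisfiable, then $R(P)\le17s$;*
2. *otherwise, $R(P)\ge n^2/16$.*

**Proof:** Let $\varphi$ have $N$ variables and $M$ clauses. Introduce actions $a_v,x_v,x_{\neg v}$ for each variable $v$, an action $c_K$ for each clause $K$, and two actions $u$ and $e$. These are $3N+M+2\le3s$ actions. Divide the remaining actions as evenly as possible into two sets $Y$ and $Y'$, each of size at least $n/4$. Let $X_K=\{x_l\mid l\in K\}$, and impose the $O(n)$ requirements in Table 3.

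| | Requirement | Range |
|---|---|---|
| (R1) | $\langle\bot,\{c_K\},a_v\rangle$ | $v$ occurs in $K$ |
| (R2) | $\langle a_v,\{x_v,x_{\neg v}\},\top\rangle$ | all $v$ |
| (R3) | $\langle\bot,X_K\cup\{e\},c_K\rangle$ | all $K$ |
| (R4) | $\langle\bot,\{c_K\},u\rangle$ | all $K$ |
| (R5) | $\langle\bot,\{u,y\},e\rangle$ | $y\in Y$ |
| (R6) | $\langle u,\{e,y'\},\top\rangle$ | $y'\in Y'$ |

Table 3: Requirements in the proof of Lemma 5.4

The plan $P$ lists $Y$, then $e$, all $c_K$, all $a_v$, all $x_l$, then $u$, and finally $Y'$. This sequence meets every requirement.

*Satisfiable case.* Fix a model. Choose a true literal $l(K)$ in each clause $K$, and let $f(v)$ be the false literal over $v$. Take the transitive closure of
$$x_{l(K)}\prec c_K\prec u\prec e,\qquad c_K\prec a_v\ \ (v\text{ occurs in }K),\qquad a_v\prec x_{f(v)}.$$
These constraints are acyclic, since they lead forward through four layers: the true literals; the clause actions; $u$ and the $a_v$; and $e$ and the false literals. All requirements are met, (R5) and (R6) by the pair $u\prec e$.

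Each $c_K$ has at most eight successors. Hence at most $8M$ pairs start at clause actions, and at most $9M$ start at true literals. There are $N+1$ other pairs. The total is at most $17M+N+1\le17s$.

*Unsatisfiable case.* Let $\prec$ be valid. By (R2), each variable $v$ has a literal $f(v)$ with $a_v\prec x_{f(v)}$. The assignment that makes all these literals false falsifies some clause $K$. By (R1), every member of $X_K$ then follows $c_K$. Thus (R3) forces $e\prec c_K$, and (R4) gives $e\prec u$. Now (R5) puts all of $Y$ before $e$, and (R6) puts all of $Y'$ after $u$. Hence $|{\prec}|\ge|Y||Y'|\ge n^2/16$. □

Call a positive integer function $k(n)$ *regular* if it is nondecreasing, computable in time $n^{O(1)}$, and satisfies $k(n)\le n$ and $k(n+1)\le2k(n)$.

**Theorem 5.5** *The following hold for MMCR, even on t.o. plans with $O(n)$ atoms.*

1. *For every $\varepsilon>0$, it is NP-hard to approximate within $n^{2-\varepsilon}$.*
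2. *Under ETH, it cannot be approximated within $o(n^2/\log n)$ in polynomial time.*
3. *Under ETH, it cannot be approximated within $n^2/k(n)$ in time $2^{o(k(n))}$, for any regular $k(n)=\omega(\log n)$.*

**Proof:** By Lemma 5.4, any ratio below $n^2/(272s)$ decides whether $\varphi$ is satisfiable. It remains to choose $n$.

For part 1, take $n=(273s)^{\lceil1/\varepsilon\rceil}$.

For part 2, fix a positive integer $b$ and take $n=2^{\lceil s/b\rceil}$. For large $s$, we have $n\ge12s$, and a ratio $o(n^2/\log n)$ is below $n^2/(272s)$. The total time is $O(n^\alpha)=O(2^{\alpha s/b})$, where $\alpha$ does not depend on $b$. A sufficiently large $b$ contradicts ETH.

For part 3, take the least $n$ with $k(n)\ge273s$. Regularity gives $n\ge273s$ and $k(n)<546s$. Since $\log n=o(k(n))$, finding $n$, constructing the plan and running the algorithm take time $2^{o(s)}$ in total. □

**Corollary 5.6** *Assume ETH, and let $k$ be regular with $k(n)=\omega(\log n)$ and $k(n)=o(n/\log n)$. For polynomially many atoms, MMCR can be approximated within $n^2/k(n)$ in time $2^{O(k(n))}$, but not in time $2^{o(k(n))}$.*

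**Proof:** Here $n\lambda\le n^2/k(n)$ for large $n$. Apply Theorems 5.2 and 5.5. □

## 6. Computing Minimum Orders Exactly

There are three possibilities for each unordered pair of actions, and validity can be tested in polynomial time by Lemma 3.3. This gives the following bound.

**Observation 6.1** *MMCD and MMCR can be solved in time $3^{n(n-1)/2}(n+m)^{O(1)}$.*

Many ordering problems can be solved by trying all permutations, or by dynamic programming over subsets. Under ETH, no method of comparable cost works here. The reason is that a formula can be stored in the *pairs* of actions, so the number of actions need only be about the square root of its size.

**Lemma 6.2** *Given a formula $\varphi$ of size $s$, one can construct in polynomial time an integer $b$ and a t.o. requirement plan $P$, with $n=O(\sqrt s)$ actions and $O(n^2)$ atoms, such that*
$$\varphi\text{ is satisfiable}\iff D(P)\le b\iff R(P)\le b.$$

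**Proof:** First make every variable occur in at least one and at most three clauses. To do so, discard unused variables, and replace each repeated variable by one copy per occurrence, joining the copies in a cycle of implications (Tovey, 1984). Let the result have $N=O(s)$ variables and $N'\le3N$ occurrences, and put $r=\lceil\sqrt N\rceil$.

*Layout.* A variable shares a clause with at most six others. Greedily colour the variables with seven colours so that those in a clause have distinct colours. Cut each colour class into as few *columns* of at most $r$ variables as possible. This gives at most $r+7$ columns. Let $col(v)$ be the column of $v$, and $row(v)\in\{1,\dots,r\}$ its position there.

A clause touches at most three columns, and a column is touched by at most $3r$ clauses. Hence a clause shares a column with fewer than $9r$ others. Greedily assign numbers $grp(K)\in\{1,\dots,9r\}$ to the clauses so that clauses sharing a column get different numbers. The two maps
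$$v\mapsto\langle row(v),col(v)\rangle,\qquad\langle v,K\rangle\mapsto\langle col(v),grp(K)\rangle$$
are injective, on variables and on occurrences respectively. For the second map, the column and the number determine the clause, and a clause has at most one variable in each column.

*The plan.* There are three layers of actions:
$$t_1,\dots,t_r;\qquad w_j^0,w_j^1\ \ (1\le j\le r+7);\qquad c_1,\dots,c_{9r}.$$
Thus $n=12r+14$. For a clause $K$, let $W_K$ contain $w^1_{col(v)}$ for each positive literal $v\in K$, and $w^0_{col(v)}$ for each negative literal $\neg v\in K$. Impose the $O(n^2)$ requirements in Table 4. They are all met by listing the layers one after another, and this sequence is $P$. Put $b=9r^2+N+N'$.

| | Requirement | Range |
|---|---|---|
| (E1) | $\langle\bot,\{t_i\},c_h\rangle$ | all $i,h$ |
| (E2) | $\langle t_{row(v)},\{w^0_{col(v)},w^1_{col(v)}\},c_{grp(K)}\rangle$ | $v$ occurs in $K$ |
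| (E3) | $\langle\bot,W_K,c_{grp(K)}\rangle$ | all $K$ |

Table 4: Requirements in the proof of Lemma 6.2

*From a model to a deordering.* Let $\alpha$ be a model, with values in $\{0,1\}$. Order $t_i\prec c_h$ for all $i,h$. For every occurrence $\langle v,K\rangle$, also order
$$t_{row(v)}\prec w^{\alpha(v)}_{col(v)}\prec c_{grp(K)}.$$
This relation is transitive, since it includes all pairs from the first layer to the third. It has $b$ pairs, meets every requirement and is contained in the order of $P$. Hence $R(P)\le D(P)\le b$.

*From a reordering to a model.* Let $\prec$ be valid with $|{\prec}|\le b$. By (E1), it contains all $9r^2$ pairs from the first layer to the third. By (E2), it contains

- for each variable $v$, at least one of the two pairs $\langle t_{row(v)},w^x_{col(v)}\rangle$ with $x\in\{0,1\}$; and
- for each occurrence $\langle v,K\rangle$, at least one of the two pairs $\langle w^x_{col(v)},c_{grp(K)}\rangle$ with $x\in\{0,1\}$.

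By injectivity, these $N+N'$ two-element sets of pairs are disjoint. The bound $b$ therefore allows exactly one pair from each. Let $\alpha(v)$ be the superscript selected for $v$. By (E2), every occurrence of $v$ selects the same superscript. Then (E3) says that $\alpha$ satisfies every clause. □

**Theorem 6.3** *Under ETH, there is a constant $\kappa>0$ such that neither MMCD nor MMCR can be solved in time $O(2^{\kappa n^2})$, even for t.o. plans with $O(n^2)$ atoms.*

**Proof:** The plans of Lemma 6.2 have $n^2=O(s)$, so such an algorithm would solve 3SAT in time $2^{O(\kappa s)}s^{O(1)}$. □

**Corollary 6.4** *Under ETH, neither problem has a polynomial-time encoding into weighted partial MaxSAT with $o(n^2)$ variables from whose optimal solutions the minimum size can be recovered in polynomial time.*

**Proof:** Trying all assignments to such an encoding would contradict the lower bound just proved, which applies already to computing the minimum size. □

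## 7. Restricted Cases

The hard instances above have a simple form. All preconditions and goals are positive. Each atom is needed in only one place and is deleted by at most one action. Adding the requirement $\langle\bot,\{a\},\top\rangle$ for every action $a$ does not change the valid orders, but makes $a$ the only producer of a goal atom. Hence all lower bounds hold for plans from which no action can be removed.

Some methods accept an order only if each precondition and goal literal has an unthreatened causal link, which in general is stronger than validity (Bercher & Olz, 2020). For requirement plans the two notions agree. Indeed, if $t\prec w\prec c$ meets a requirement, then the link from $w$ to $c$ is safe from $t$, the only possible deleter, and the atoms $p'$ have no deleter. The lower bounds therefore apply to causal-link plans as well.

Bounding the number of producers per literal does not affect Theorems 5.5 and 6.3, whose constructions use at most four and three producers, respectively. For deordering it removes the logarithm, and the threshold becomes exactly linear.

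**Theorem 7.1** *If every literal has at most $f$ producers, then MMCD can be approximated within $(f+1)n$ in polynomial time. For $f=3$, it is NP-hard to approximate within $\kappa n$ for some constant $\kappa>0$.*

**Proof:** In line 9 of CD, let $H$ be the union of a maximal collection of pairwise disjoint members of $\mathcal F$. This is a hitting set. With $S^*$ as in the proof of Theorem 4.1, $|H|\le f|S^*|$. Hence $|S|\le2(f+1)D(P)$, and the ratio follows as before.

For hardness, apply Lemma 4.4 to the constant map $V=\{1\}$, $\mathcal E=\{V\}$, which is a hitting gap of strength 1. All sets in (D1) are then singletons, so no literal has more than three producers. □

Plans are sometimes made self-contained by treating $\bot$ and $\top$ as actions. Counting their pairs adds $2n+1$ to the size of every order. This does not affect exact optimisation, but it changes the ratios.

**Theorem 7.2** *If the cost of an order is $|{\prec}|+2n+1$, then returning the input approximates both problems within $n/4+1$. Both are NP-hard to approximate within $\kappa n$ for some constant $\kappa>0$.*

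**Proof:** All costs lie between $2n+1$ and $n(n-1)/2+2n+1$, which gives the first claim. Lemma 4.4 with $g=1$ gives a gap between $8n$ and $\eta n^2$ for both problems. □

## 8. Related Work

### 8.1 Plan Optimisation

The closest results are those of Bäckström (1998, Section 4.2). He excludes constant ratios for both problems unless NP has quasi-polynomial algorithms, and ratios $(1-\varepsilon)\ln m$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. The optimal orders in his reduction have no chain of three actions, so transitivity contributes nothing to their size. The polynomial gaps in Sections 4 and 5 come from transitive pairs.

Aghighi and Bäckström (2017) study the parameterised complexity of the two problems. Among other results, they show that both are W[2]-hard and in W[P] when the parameter is the size of the desired order. Bercher and Olz (2020) prove that deordering for minimum makespan is NP-complete, which concerns a different objective.

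On the algorithmic side, Kambhampati and Kedar (1994) deorder a plan by choosing a producer for each precondition. Muise et al. (2016) compute optimal orders with MaxSAT, using a variable for each ordered pair of actions in addition to variables for causal links. Corollary 6.4 shows that, under ETH, at least quadratically many variables are needed. Islam, Noor, Siddiqui, and Hossain (2026) survey and compare these and later methods.

### 8.2 Sources of the Techniques

Requirements with $t=\bot$ are the waiting conditions of AND/OR scheduling (Möhring, Skutella, & Stork, 2004). Lemma 5.1 is an application of colour coding (Alon, Yuster, & Zwick, 1995). Compressing an instance by colouring and grouping its parts, as in Lemma 6.2, is a known route to superexponential lower bounds (Cygan et al., 2017). Kowalik and Socała (2018) obtain a quadratic exponent in this spirit for list edge colouring.

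For constant $g$, gaps of the kind in Definition 4.2 were established by Dinur, Guruswami, Khot, and Regev (2005). Appendix A lets $g$ grow by following the usual reductions from proof systems to set cover (Lund & Yannakakis, 1994; Bellare, Goldwasser, Lund, & Russell, 1993), with a disperser as the gadget. No novelty is claimed for that technique.

## 9. Discussion

Deordering and reordering are both NP-complete as decision problems, yet their approximation thresholds differ by a factor $n^{1-o(1)}$ unless P = NP. The proofs locate the difference. Given a topological sorting of an optimal order, CD attains the ratio $n\lambda$. For deordering, the input order supplies this information. For reordering, such a sorting must first be found, and Lemma 5.4 shows that this can be as hard as satisfying a formula whose size is proportional to the optimum.

The ratios concern the number of ordered pairs. They do not transfer directly to the complementary objective of maximising the number of unordered pairs, although Theorem 6.3 does. All bounds are worst-case bounds and say nothing about typical benchmark plans.

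Three questions are left open. The first is the factor $\log\log n$ between Theorems 4.1 and 4.5. By Lemma 4.4, a hitting gap of strength $\Omega(\log s)$ would remove it. The second is the precise time needed for ratios between 1 and $n\log n$. The third concerns actions with only positive pre- and postconditions. Bäckström's logarithmic bound holds for them, but the constructions given here do not apply.

## 10. Conclusions

For propositional STRIPS plans with polynomially many atoms, the best polynomial-time ratio for minimum deordering is $n\log n$ up to a factor $O(\log\log n)$, unless P = NP. It is of order exactly $n$ when the number of producers per literal is bounded by a constant of at least three. Under ETH, the threshold for minimum reordering is of order $n^2/\log n$, and exact optimisation takes time $2^{\Theta(n^2)}$ for both problems. The logarithmic lower bound can thus be raised to an almost linear-logarithmic one for deordering and an almost quadratic one for reordering, and the algorithms CD and CR show that it can be raised little further.

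## Appendix A

The proof of Lemma 4.3 uses the following low-error PCP theorem (Raz & Safra, 1997; Arora & Sudan, 2003). For this formulation of its parameters, see Dinur, Harsha, and Kindler (2015, Section 1).

**Theorem A.1** *There are constants $q$ and $\theta>0$ such that the following holds for every polynomial-time computable $\delta=\delta(s)$ with $2^{-(\log s)^\theta}\le\delta\le1/2$. A formula of size $s$ can be transformed in polynomial time into a list of tests, each reading at most $q$ variables over an alphabet $\Sigma$ of size $(1/\delta)^{O(1)}$. If the formula is satisfiable, then some assignment passes all tests. Otherwise no assignment passes more than a fraction $\delta$ of them.*

**Lemma 4.3** *There is a hitting gap of strength $\Omega(\log s/\log\log s)$.*

**Proof:** Let $s$ be large, put $\ell=\lceil\log_2s\rceil$, and apply Theorem A.1 with $\delta=(\ell+1)^{-q}/4$. Let $T$ be the number of tests. By adding dummy variables, assume that each test reads exactly $q$ distinct variables. If some test accepts no tuple, then the formula is unsatisfiable and one may output $V=\{1\}$, $\mathcal E=\{V\}$. Assume henceforth that this is not the case, and that $|\Sigma|\ge2$. Put
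$$d=\lceil\log_2|\Sigma|\rceil=O(\log\ell),\qquad g=\lfloor\ell/d\rfloor,\qquad U=\{1,\dots,d\}\times\{1,\dots,g\}.$$
Then $g=\Omega(\log s/\log\log s)$. Also $|U|\le\ell$, so $U$ has at most $2s$ subsets.

*Encoding the alphabet.* A *word* is a subset of $U$ with exactly one element in each of the $d$ rows. Call $B\subseteq U$ *light* if $|B|\le|U|/2$. The first step is to choose a word $x_\sigma$ for each $\sigma\in\Sigma$ so that

$(*)$ every light set contains $x_\sigma$ for at most $\ell+1$ symbols $\sigma$.

By the inequality of arithmetic and geometric means, a uniformly random word lies in a given light set with probability at most $2^{-d}\le1/|\Sigma|$. Choose the words one at a time. Let $N_B$ count the symbols treated so far whose words lie in $B$, and let
$$\Phi=\sum_{B\text{ light}}2^{N_B}.$$
Initially $\Phi\le2^\ell$. A random next word multiplies $\Phi$ by at most $1+1/|\Sigma|$ in expectation. Hence some word does no worse, and it can be found in polynomial time by trying all words. In the end $\Phi\le2^\ell(1+1/|\Sigma|)^{|\Sigma|}<2^{\ell+2}$, which proves $(*)$.

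*The set system.* A *site* of a variable is an occurrence of it in a test. There are $qT$ sites in all. Let $V$ be the set of pairs $\langle p,y\rangle$ where $p$ is a site and $y\in U$.

Consider a test reading $v_1,\dots,v_q$. Call a tuple $\langle B_1,\dots,B_q\rangle$ of subsets of $U$ *rejecting* if the test accepts no tuple $\langle\sigma_1,\dots,\sigma_q\rangle$ with $x_{\sigma_i}\subseteq B_i$ for all $i$. For every test, every rejecting tuple and every choice of sites $p_1,\dots,p_q$ of $v_1,\dots,v_q$, not necessarily in this test, put the set
$$\bigcup_{i=1}^q\ \{p_i\}\times(U-B_i)$$
in $\mathcal E$. These sets are nonempty, since $\langle U,\dots,U\rangle$ is not rejecting. There are at most $T^{q+1}2^{q\ell}$ of them, and they can be listed in polynomial time.

*Satisfiable case.* Let $\alpha$ pass all tests. Let $H$ contain $\{p\}\times x_{\alpha(v)}$ for every variable $v$ and every site $p$ of $v$. Then $|H|=|V|/g$. In a rejecting tuple, some $B_i$ fails to contain $x_{\alpha(v_i)}$. Hence $H$ intersects every member of $\mathcal E$.

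*Unsatisfiable case.* Suppose that $H$ is a hitting set with $|H|\le|V|/(4q)=T|U|/4$. For a site $p$, let $H_p=\{y\mid\langle p,y\rangle\in H\}$. For each variable $v$, choose a site $p(v)$ that minimises $|H_p|$, and put $B_v=H_{p(v)}$.

If $B_v$ is not light, then $|H_p|>|U|/2$ for every site $p$ of $v$. At most $T/2$ sites have this property. Hence at least half of the tests read only variables $v$ for which $B_v$ is light.

For no test is $\langle B_{v_1},\dots,B_{v_q}\rangle$ rejecting, since $H$ would then miss the member of $\mathcal E$ given by this tuple and the sites $p(v_1),\dots,p(v_q)$. Every test therefore accepts some tuple drawn from the lists $L_v=\{\sigma\mid x_\sigma\subseteq B_v\}$.

Assign to each variable, independently, a uniformly random member of its list. By $(*)$, each test whose sets $B_v$ are all light is passed with probability at least $(\ell+1)^{-q}$. So some assignment passes at least a fraction $(\ell+1)^{-q}/2>\delta$ of the tests, contradicting Theorem A.1. Definition 4.2 thus holds with $\beta=1/(4q)$. □

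## References

Aghighi, M., & Bäckström, C. (2017). Plan reordering and parallel execution: A parameterized complexity view. In *Proc. AAAI-17*.

Alon, N., Yuster, R., & Zwick, U. (1995). Color-coding. *Journal of the ACM, 42*(4).

Arora, S., & Sudan, M. (2003). Improved low-degree testing and its applications. *Combinatorica, 23*(3).

Bäckström, C. (1998). Computational aspects of reordering plans. *Journal of Artificial Intelligence Research, 9*, 99–137. arXiv:1105.5441.

Bellare, M., Goldwasser, S., Lund, C., & Russell, A. (1993). Efficient probabilistically checkable proofs and applications to approximation. In *Proc. STOC-93*.

Bercher, P., & Olz, C. (2020). POP ≡ POCL, right? Complexity results for partial order (causal link) makespan minimization. In *Proc. AAAI-20*.

Chapman, D. (1987). Planning for conjunctive goals. *Artificial Intelligence, 32*(3).

Cygan, M., Fomin, F. V., Golovnev, A., Kulikov, A. S., Mihajlin, I., Pachocki, J., & Socała, A. (2017). Tight lower bounds on graph embedding problems. *Journal of the ACM, 64*(3).

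Dinur, I., Guruswami, V., Khot, S., & Regev, O. (2005). A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing, 34*(5).

Dinur, I., Harsha, P., & Kindler, G. (2015). Polynomially low error PCPs with polyloglog n queries via modular composition. In *Proc. STOC-15*. arXiv:1505.06362.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM, 45*(4).

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences, 63*(4).

Islam, M. M., Noor, S. B., Siddiqui, F. H., & Hossain, G. (2026). Execution flexibility in automated planning: A comparative evaluation of deordering and reordering strategies. arXiv:2609.16822.

Johnson, D. S. (1974). Approximation algorithms for combinatorial problems. *Journal of Computer and System Sciences, 9*(3).

Kambhampati, S., & Kedar, S. (1994). A unified framework for explanation-based generalization of partially ordered and partially instantiated plans. *Artificial Intelligence, 67*(1).

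Kowalik, Ł., & Socała, A. (2018). Tight lower bounds for list edge coloring. In *Proc. SWAT-18*.

Lund, C., & Yannakakis, M. (1994). On the hardness of approximating minimization problems. *Journal of the ACM, 41*(5).

Möhring, R. H., Skutella, M., & Stork, F. (2004). Scheduling with AND/OR precedence constraints. *SIAM Journal on Computing, 33*(2).

Muise, C., Beck, J. C., & McIlraith, S. A. (2016). Optimal partial-order plan relaxation via MaxSAT. *Journal of Artificial Intelligence Research, 57*.

Naor, M., Schulman, L. J., & Srinivasan, A. (1995). Splitters and near-optimal derandomization. In *Proc. FOCS-95*.

Noor, S. B., & Siddiqui, F. H. (2026). Improving plan execution flexibility using block-substitution. *Journal of Artificial Intelligence Research, 85*, Article 35.

Raz, R., & Safra, S. (1997). A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *Proc. STOC-97*.

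Tovey, C. A. (1984). A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics, 8*(1).
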